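# Convergence of Solution Sets in Set Optimization via a Triangle Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short, self-contained proof of a stability theorem of Karuna and Lalitha for set optimization problems ordered by the Minkowski difference. The theorem places the Painlevé–Kuratowski limits of the solution sets of scalarized perturbed problems between the strict efficient and the weak efficient solution sets of the original problem. We assume convergence of the feasible sets inside a compact set, convergence of the objective maps along subsequences, a domination property and compact values of the limit map. Two further hypotheses of the original theorem are not needed. A triangle inequality for the scalarizing function reduces both inclusions to the same limit of extended real numbers. Examples show that the convergence hypothesis must apply to subsequences, as it does in the original proof, and that closed bounded values do not suffice in general normed spaces.

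**Keywords** Set optimization · Minkowski difference · Painlevé–Kuratowski convergence · Scalarization · Stability

**Mathematics Subject Classification** 49J53 · 90C31 · 49J45

## 1 Introduction

A stability theorem in set optimization answers two questions. Do limits of solutions of the perturbed problems solve the original problem, and which solutions of the original problem arise as such limits? The answers depend on how sets are ordered and on how the data converge.

Karaman et al. [1] used the Minkowski difference to define a partial order $\preceq^m$ on bounded sets, together with a scalarizing function $I_e^m$. Ansari et al. [2] studied convergence of solution sets for an order of this kind by means of Lipschitz and quasiconnectedness assumptions. Khushboo and Lalitha [3] obtained convergence of scalarized solutions for a unified set order, using an oriented distance function.

Adapting a topology of Geoffroy [4] to the order of [1], Karuna and Lalitha [5] proved a series of convergence results which culminates in [5, Theorem 14]. This is the theorem we reprove. Under convergence, compactness and domination assumptions, it states that every strict efficient solution is a limit of solutions of the scalarized perturbed problems, and that every cluster point of such solutions is weak efficient. The proof in [5], the only one known to us, converts scalar inequalities into order relations, takes limits of these relations and converts back. It passes through four lemmas on the order topology, Theorems 8–13 of that paper and five results quoted from [1].

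We take the limit in the scalar inequalities themselves. The tool is the inequality

$$I_e^m(A,C)\leqslant I_e^m(A,B)+I_e^m(B,C).$$

It shows that $I_e^m$ is jointly sequentially continuous, and that the solutions of the scalarized problems are exactly the weak efficient solutions. One half of the theorem then says that a limit of nonnegative values is nonnegative, and the other that a limit of nonpositive values is nonpositive. No result of [1] or [5] is used.

The tool has precedents. For singletons it is the subadditivity of the Gerstewitz function [6]. Its analogue for the lower set order and the function of Hernández and Rodríguez-Marín [7] is also known; see [8, Lemma 2.4], where it is quoted from earlier work. Han and Huang [9] used continuity of that function to study approximate solution maps. The selection of dominating efficient points in our proof of the lower inclusion is taken from [5]. Our contribution is to show that the triangle inequality replaces the intermediate theory of [5] and removes two hypotheses.

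Section 2 fixes the notation, and Sect. 3 proves the triangle inequality and its two consequences. Section 4 contains the theorem and two examples on its hypotheses. Section 5 concludes.

## 2 Preliminaries

Let $X$ and $Y\neq\{0\}$ be real normed spaces, and let $K\subseteq Y$ be a closed convex pointed cone with nonempty interior. Fix $e\in\operatorname{int}K$. Pointedness gives $-e\notin K$. For nonempty $A,B\subseteq Y$, put

$$A\mathbin{\dot-}B:=\{y\in Y: y+B\subseteq A\}=\bigcap_{b\in B}(A-b).$$

As in [1], we write $A\preceq^m B$ if $A\mathbin{\dot-}B$ meets $-K$, and $A\prec^m B$ if it meets $-\operatorname{int}K$. Translating both sets by the same vector preserves these relations.

The topology $\tau$ of [5] on the nonempty subsets of $Y$ is generated by the intervals

$$(A;B):=\{C: A\prec^m C\prec^m B\}.$$

For sets $S_n\subseteq X$, let $\operatorname{Li}(S_n)$ be the set of limits of sequences with $x_n\in S_n$ for all large $n$. Let $\operatorname{Ls}(S_n)$ be the set of limits of points $x_n\in S_n$ chosen along a subsequence of indices. The Painlevé–Kuratowski convergence $S_n\xrightarrow{K}S$ means that $\operatorname{Ls}(S_n)\subseteq S\subseteq\operatorname{Li}(S_n)$.

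Let $S\subseteq X$ be nonempty and let $F:X\rightrightarrows Y$ have nonempty bounded values. We study the problem

$$(\mathrm P)\qquad \operatorname{Min}F(x)\quad\text{s.t. }x\in S,$$

and write $\mathcal F:=\{F(x):x\in S\}$.

**Definition 1** [1, 5] A point $x\in S$ is

(a) *$m$-efficient* if $u\in S$ and $F(u)\preceq^m F(x)$ imply $F(u)=F(x)$;

(b) *$m$-strict efficient* if $u\in S$ and $F(u)\preceq^m F(x)$ imply $u=x$;

(c) *$m$-weak efficient* if no $u\in S$ satisfies $F(u)\prec^m F(x)$.

These points form the sets $m\text{-Eff}(\mathcal F)$, $m\text{-SEff}(\mathcal F)$ and $m\text{-WEff}(\mathcal F)$, respectively.

**Definition 2** [5] The family $\mathcal F$ has the *$m$-domination property* on $S$ if for every $x\in S$ some $u\in m\text{-Eff}(\mathcal F)$ satisfies $F(u)\preceq^m F(x)$.

We abbreviate the function $I_e^m$ of [1] to $I$. It is given by

$$I(A,B):=\inf\{t\in\mathbb R: A\preceq^m te+B\}=\inf\{t\in\mathbb R: te\in(A\mathbin{\dot-}B)+K\},\tag{1}$$

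with $\inf\emptyset=+\infty$. The two expressions agree because $A\mathbin{\dot-}(te+B)=(A\mathbin{\dot-}B)-te$. Each $z\in S$ determines a scalar problem

$$(\mathrm P(F(z)))\qquad \operatorname{Min}I(F(x),F(z))\quad\text{s.t. }x\in S,$$

and we collect the optimal solutions of all these problems in

$$M(\mathcal F):=\bigcup_{z\in S}\operatorname{argmin}_S(\mathrm P(F(z))).$$

The perturbed problems $(\mathrm P_n)$ have nonempty feasible sets $S_n\subseteq X$ and objective maps $F_n:X\rightrightarrows Y$ with nonempty bounded values. The same notation applies to them, with $\mathcal F_n$ in place of $\mathcal F$.

## 3 Scalarization Using a Triangle Inequality

All sets in the next two lemmas are nonempty bounded subsets of $Y$. Parts (ii) and (iii) of the first are versions of [1, Proposition 19].

**Lemma 1** *The function $I$ has the following properties*:

(i) $I(A,B)>-\infty$, $\;I(A,C)\leqslant I(A,B)+I(B,C)$ *and* $I(A,A)=0$.

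(ii) $A\prec^m B$ *if and only if* $I(A,B)<0$.

(iii) *If $A\preceq^m B$, then $I(A,B)\leqslant0$. The converse holds if $A$ is compact.*

*Proof* (i) Suppose that $t_je-d_j\in K$ with $d_j\in A\mathbin{\dot-}B$ and $t_j\to-\infty$. The $d_j$ are bounded, so dividing by $|t_j|$ and taking the limit gives $-e\in K$, which is false. Hence $I(A,B)>-\infty$.

The triangle inequality follows from (1), since

$$(A\mathbin{\dot-}B)+(B\mathbin{\dot-}C)\subseteq A\mathbin{\dot-}C\quad\text{and}\quad K+K\subseteq K.$$

Finally, $0\in A\mathbin{\dot-}A$ gives $I(A,A)\leqslant0$, and $I(A,A)\leqslant2I(A,A)$ then gives equality.

(ii) If $d\in(A\mathbin{\dot-}B)\cap(-\operatorname{int}K)$, then $te-d\in K$ for all $t<0$ close to $0$. Conversely, if $te\in d+K$ with $t<0$ and $d\in A\mathbin{\dot-}B$, then $d\in te-K\subseteq-\operatorname{int}K$.

(iii) The relation $A\preceq^m B$ means that $0$ lies in $H:=(A\mathbin{\dot-}B)+K$, which gives the first claim. If $I(A,B)\leqslant0$, then $te\in H$ for every $t>0$, as $H+K\subseteq H$. If $A$ is compact, so is $A\mathbin{\dot-}B=\bigcap_{b\in B}(A-b)$. Then $H$ is closed, and hence $0\in H$. ∎

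The first consequence of the triangle inequality is continuity.

**Lemma 2** *If $A_n\xrightarrow{\tau}A$ and $B_n\xrightarrow{\tau}B$, then $I(A_n,B_n)\to I(A,B)$ in $(-\infty,+\infty]$.*

*Proof* Let $\varepsilon>0$. The interval $(A-\varepsilon e;A+\varepsilon e)$ contains $A$, so it contains $A_n$ for large $n$. By (1), both $I(A_n,A)$ and $I(A,A_n)$ are then at most $\varepsilon$. The same holds for $B_n$ and $B$. For large $n$, the triangle inequality therefore gives

$$I(A_n,B_n)\leqslant I(A,B)+2\varepsilon\quad\text{and}\quad I(A,B)\leqslant I(A_n,B_n)+2\varepsilon.\qquad∎$$

The second consequence identifies the scalarized solutions. For compact-valued maps, the first equality below is [5, Theorem 9(i)].

**Lemma 3** *For every problem* (P) *with nonempty bounded values,*

$$m\text{-Eff}(\mathcal F)\subseteq M(\mathcal F)=m\text{-WEff}(\mathcal F)=\{x\in S: I(F(u),F(x))\geqslant0\text{ for all }u\in S\}.$$

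*Proof* The last equality is Lemma 1(ii). A point $x$ of the last set solves $(\mathrm P(F(x)))$, since $I(F(x),F(x))=0$.

Conversely, let $x$ solve $(\mathrm P(F(z)))$ with value $\mu=I(F(x),F(z))$. Then $-\infty<\mu\leqslant I(F(z),F(z))=0$, and every $u\in S$ satisfies

$$\mu\leqslant I(F(u),F(z))\leqslant I(F(u),F(x))+\mu.$$

Cancelling $\mu$ gives $I(F(u),F(x))\geqslant0$.

The inclusion holds because, by Lemma 1, $I(F(u),F(x))<0$ implies both $F(u)\preceq^mF(x)$ and $F(u)\neq F(x)$. ∎

## 4 Convergence of Solution Sets

The following theorem contains [5, Theorem 14]; Remarks 1 and 2 compare the hypotheses.

**Theorem 1** *Suppose that*

(a) $S_n\xrightarrow{K}S$;

(b) *whenever points $x_n\in S_n$, chosen along a subsequence of indices, converge to $x\in S$, we have $F_n(x_n)\xrightarrow{\tau}F(x)$ along a further subsequence.*

*Then $\operatorname{Ls}(M(\mathcal F_n))\subseteq m\text{-WEff}(\mathcal F)$. Suppose in addition that*

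(c) *some compact set $E\subseteq X$ contains $S_n$ for all large $n$;*

(d) *$\mathcal F_n$ has the $m$-domination property on $S_n$ for all large $n$;*

(e) *$F$ is compact-valued on $S$.*

*Then*

$$m\text{-SEff}(\mathcal F)\subseteq\operatorname{Li}(m\text{-Eff}(\mathcal F_n))\subseteq\operatorname{Li}(M(\mathcal F_n))\subseteq\operatorname{Ls}(M(\mathcal F_n))\subseteq m\text{-WEff}(\mathcal F).$$

*Proof* Suppose that $u_n,x_n\in S_n$ converge to $u,x$ along a common subsequence. Then $u,x\in S$ by (a). Applying (b) twice and then Lemma 2, we obtain a further subsequence along which

$$I(F_n(u_n),F_n(x_n))\to I(F(u),F(x)).\tag{2}$$

*The last inclusion.* Let $x_n\in M(\mathcal F_n)$ converge to $x$ along a subsequence, and let $u\in S$. By (a), $x\in S$ and there are $u_n\in S_n$ with $u_n\to u$. By Lemma 3 the left side of (2) is nonnegative, so $I(F(u),F(x))\geqslant0$. As $u$ was arbitrary, $x\in m\text{-WEff}(\mathcal F)$.

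*The first inclusion.* Let $x\in m\text{-SEff}(\mathcal F)$. By (a) there are $x_n\in S_n$ with $x_n\to x$. By (d), for large $n$ there are $u_n\in m\text{-Eff}(\mathcal F_n)$ with $F_n(u_n)\preceq^mF_n(x_n)$. Let $u$ be any cluster point of $(u_n)$. The left side of (2) is now nonpositive, so

$$I(F(u),F(x))\leqslant0.\tag{3}$$

By (e) and Lemma 1(iii), $F(u)\preceq^mF(x)$, and hence $u=x$. Thus $(u_n)$ lies eventually in the compact set $E$ and has no cluster point other than $x$. Therefore $u_n\to x$.

The second inclusion follows from Lemma 3, and the third from the definitions. ∎

***Remark* 1** Theorem 14 of [5] makes two more assumptions, neither of which was used above. One is that every $F_n$ is compact-valued on $S_n$. The other is *lower set order convergence*: for each $u\in S$ there are $u_n\in S_n$ with $F_n(u_n)\xrightarrow{\tau}F(u)$.

***Remark* 2** In [5], condition (b) is worded for a sequence $x_n\in S_n$, without saying that the indices may already run through a subsequence. It is applied to subsequences in the proofs of Theorems 10 and 12 there, so (b) is the hypothesis those proofs use. The next example shows that the theorem is false if the condition is imposed only on sequences indexed by all of $\mathbb N$.

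***Example* 1** Take $X=Y=\mathbb R$, $K=\mathbb R_+$, $S=S_n=\{0,1\}$ and $F(x)=\{x\}$. Put $F_n=F$ for even $n$ and $F_n(x)=\{1-x\}$ for odd $n$. Conditions (a), (c), (d), (e) and both assumptions in Remark 1 hold. Every convergent sequence $(x_n)_{n\in\mathbb N}$ in $\{0,1\}$ satisfies the conclusion of (b) along the even indices. However, $M(\mathcal F_n)$ alternates between $\{0\}$ and $\{1\}$. Its lower limit is empty and its upper limit is $\{0,1\}$, while $m\text{-SEff}(\mathcal F)=m\text{-WEff}(\mathcal F)=\{0\}$.

***Remark* 3** The same proof gives the intermediate results of [5], with their convergence condition read as in (b).

In the proof of the last inclusion, $S\subseteq\operatorname{Li}(S_n)$ serves only to supply $u_n$ with $F_n(u_n)\xrightarrow{\tau}F(u)$ along a subsequence. Lower set order convergence supplies such points as well. With Lemma 3, this gives Theorems 3, 4, 10 and 11 of [5].

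If $x$ is the unique optimal solution of $(\mathrm P(F(z)))$, then (3) and the triangle inequality yield $I(F(u),F(z))\leqslant I(F(x),F(z))$. Hence $u=x$ without using (e), which gives [5, Theorem 12].

***Remark* 4** Theorem 6 of [5] asserts that

$$m\text{-SEff}(\mathcal F)\subseteq\operatorname{Li}(m\text{-Eff}(\mathcal F_n))\subseteq\operatorname{Ls}(m\text{-WEff}(\mathcal F_n))\subseteq m\text{-WEff}(\mathcal F)$$

under (a)–(d), lower set order convergence and closedness of the values of $F$. Theorem 1 and Lemma 3 prove this for compact values, and hence whenever $Y$ is finite-dimensional. For general $Y$ the first inclusion can fail, as the next example shows. The gap is in the proof of [5, Lemma 4(i)], which extracts a convergent subsequence from a sequence known only to be bounded.

***Example* 2** Let $Y=\ell^\infty$, let $K$ be the cone of nonnegative sequences and let $e=(1,1,\dots)$. With $e_j$ denoting the $j$th unit vector, put

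$$A:=\{\tfrac1j e-e_j: j\geqslant1\}.$$

This set is bounded and misses $-K$. It is closed, since distinct points of it are at distance at least $1$. Take $X=\mathbb R$, $S=S_n=\{0,1\}$ and

$$F(0)=F_n(0)=\{0\},\qquad F(x)=A,\quad F_n(x)=A-\tfrac2ne\quad(x\neq0).$$

Since $\operatorname{int}K$ is open, every interval containing $A$ contains all sufficiently small translates of $A$. Thus $F_n(1)\xrightarrow{\tau}F(1)$, so (a)–(c) and lower set order convergence hold.

The set $F_n(1)$ contains $-\frac1ne-e_n\in-\operatorname{int}K$, so $F_n(1)\prec^mF_n(0)$. Also $F_n(0)\mathbin{\dot-}F_n(1)=\emptyset$. Hence (d) holds and $m\text{-Eff}(\mathcal F_n)=M(\mathcal F_n)=\{1\}$ for all $n$. Yet $0\in m\text{-SEff}(\mathcal F)$, because $F(1)\mathbin{\dot-}F(0)=A$ misses $-K$.

## 5 Conclusion

Both halves of the convergence theorem of Karuna and Lalitha follow from the single limit (2), which comes from the triangle inequality for $I_e^m$. The proof uses only conditions (a)–(e), and needs neither lower set order convergence nor compact values of the perturbed maps. Compactness of the values of $F$ enters once, to turn the scalar inequality (3) into an order relation. Example 2 shows that closedness and boundedness cannot replace it in general.

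## References

[1] Karaman, E., Soyertem, M., Atasever Güvenç, İ., Tozkan, D., Küçük, M., Küçük, Y.: Partial order relations on family of sets and scalarizations for set optimization. Positivity **22**, 783–802 (2018)

[2] Ansari, Q.H., Hussain, N., Sharma, P.K.: Convergence of the solution sets for set optimization problems. J. Nonlinear Var. Anal. **6**, 165–183 (2022)

[3] Khushboo, Lalitha, C.S.: Scalarization and convergence in unified set optimization. RAIRO Oper. Res. **55**, 3603–3616 (2021)

[4] Geoffroy, M.H.: A topological convergence on power sets well-suited for set optimization. J. Global Optim. **73**, 567–581 (2019)

[5] Karuna, Lalitha, C.S.: Convergence, scalarization and continuity of minimal solutions in set optimization. J. Oper. Res. Soc. China **12**, 773–793 (2024)

[6] Gerth, C., Weidner, P.: Nonconvex separation theorems and some applications in vector optimization. J. Optim. Theory Appl. **67**, 297–320 (1990)

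[7] Hernández, E., Rodríguez-Marín, L.: Nonconvex scalarization in set optimization with set-valued maps. J. Math. Anal. Appl. **325**, 1–18 (2007)

[8] Han, Y.: Cone sequential compactness, weak minimal point sets, and applications to set optimization problems. arXiv:2612.31957 (2026)

[9] Han, Y., Huang, N.J.: Continuity and convexity of a nonlinear scalarizing function in set optimization problems with applications. J. Optim. Theory Appl. **177**, 679–695 (2018)
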